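# A crossing principle for EM with linear spline smoothing, and the recovery of smooth patterns under clouds of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that alternate an Expectation-Maximization (EM) step with spline smoothing under a first-derivative penalty. For models with one unknown Hölder curve and a monotone update, we prove that, with high probability, the iteration reaches the global optimum of the penalized criterion from any bounded initial curve that crosses the true one. Regularity aside, we only require the truth to be a nondegenerate global optimum of the population criterion, which may have any number of spurious local optima. A square-wave start needs $O(\log n)$ iterations.

Next, we consider a curve observed with Gaussian errors and independent spikes of common height. The spike frequency is an unknown Hölder function bounded away from 0 and 1, and the height and error variance are fixed at moment estimates. Started from the ordinary spline fit, the iteration attains the minimax uniform rate at every fixed signal to noise ratio, provided the frequency is at most 1/2 at one location. If it equals 1/2 somewhere, every bounded start succeeds. For tall spikes, the constant 1/2 and our bound on the number of iterations are sharp. All results are for Hölder exponents at most 1.

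## 1 Introduction and Motivation

Many curves recorded in practice, such as electricity loads, temperature indices and spectra, consist of a smooth pattern with spikes on top. Dang, Cremona and Chiaromonte (2022) separate the two with *smoothEM*, a combination of penalized splines and the EM algorithm. Their theorems concern the EM step alone, with the smooth pattern known and a start near the truth. Their simulations suggest much more: iterated smoothing recovers the pattern even when spikes gather in "hovering clouds" that drag the first fit far from it. They discuss only heuristically how dense such clouds may be.

The obstacle to a proof is nonconvexity. Where tall spikes form a local majority, the first fit lies closer to the spikes than to the pattern. An EM algorithm run at that location alone then takes the spikes for the baseline and does not recover.

In existing literature, general guarantees for EM are local (Balakrishnan et al., 2017). Global guarantees rely on the landscape of particular parametric models. These include two symmetric Gaussians (Xu et al., 2016, 2018; Daskalakis et al., 2017) and, at the population level, univariate Gaussian mixtures with free weights (Balanov and Bendory, 2026). Elsewhere EM can be trapped (Jin et al., 2016), even with one unknown parameter (Xu et al., 2018). Combinations of EM and smoothing have long been in use (Green, 1990; Silverman et al., 1990; Huang and Yao, 2012; Huang et al., 2013). The theory we know of for them gives ascent properties, asymptotics for a consistent solution, or convergence in convex problems (Eggermont and LaRiccia, 1995). It does not say which solution is found in a nonconvex one.

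In this article we show that the smoothing step itself removes the traps. A stretch on which the fit is correct pulls its neighbors out of spurious optima, and grows by a fixed fraction of a bandwidth per iteration. Theorem 1 proves this for regular, identifiable models with one unknown curve and a monotone update, under a first-derivative penalty. It yields convergence to the global optimum from every bounded start that crosses the truth.

We then consider data of the form
$$
y_i=f(x_i)+\mu z_i+\sigma\epsilon_i,\qquad z_i\sim\mathrm{Bernoulli}(p^*(x_i)),\qquad \epsilon_i\sim N(0,1),\tag{1}
$$
where all variables are independent and $f$, $p^*$, $\mu>0$ and $\sigma>0$ are unknown. The mixture model of Dang et al. is the case $p^*\equiv1-\alpha^*<1/2$, and clouds are regions where $p^*$ is large. Theorem 3 treats Hölder $f$ and $p^*$, with $p^*$ bounded away from 0 and 1. It shows that an iterated variant of their procedure attains the minimax rate under clouds of any density below one, as long as $\min p^*\le1/2$. For tall spikes, a bounded number of passes from the same start fails above density $1/2$.

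The mechanism has a history in other fields. Invasion by the deeper of two potential wells is classical for reaction-diffusion equations (Fife and McLeod, 1977), and our barriers are of the type used by Aronson and Weinberger (1978). In coding theory it is known as threshold saturation (Takeuchi et al., 2012; Yedla et al., 2014; Kudekar et al., 2015). In particular, Kudekar et al. observe that, for deterministic translation-invariant recursions, the minimizer of the potential prevails when it lies in the range of the initial profile. Our contributions are a finite-sample theorem for a random recursion whose target varies in space, the identification of its limit with the global optimum, and the inequalities (Lemma 2) that bring model (1) within its scope at every signal to noise ratio.

Section 2 gives background and Section 3 the algorithm for model (1). Section 4 states the guarantees and Section 5 discusses their limits. Proofs are in the Supplementary Material that follows.

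## 2 Technical background

### 2.1 Penalized smoothing splines

Let $x_i=(i-1/2)/n$, with $n\ge3$. We identify functions with their values at the design points and write $\|\cdot\|$ for the maximum norm. For $0<\beta\le1$, the class $\mathcal H(\beta,K)$ consists of the functions with $|f|\le K$ and $|f(x)-f(x')|\le K|x-x'|^\beta$.

Write the tuning parameter as $\lambda=h^2$ and put $N=nh$. The spline minimizing $n^{-1}\sum_i\{v_i-u(x_i)\}^2+\lambda\int u'^2$ has fitted values
$$
Sv=\arg\min_{u\in\mathbb R^n}\Big\{\sum_{i}(v_i-u_i)^2+N^2\sum_{i<n}(u_{i+1}-u_i)^2\Big\},\tag{2}
$$
computable in $O(n)$ operations. Its natural error scale is
$$
r=h^\beta+\sqrt{(\log n)/N}.
$$
For $h=h_n:=(\log n/n)^{1/(2\beta+1)}$ we have $r=2r_n$, where $r_n=(\log n/n)^{\beta/(2\beta+1)}$. This is the minimax uniform rate over $\mathcal H(\beta,K)$ in Gaussian regression (Tsybakov, 2009). It remains a lower bound in model (1), because one can add simulated spikes to spike-free data.

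### 2.2 EM with a smoothing step

Suppose the E-step turns observation $i$ and the current value $u_i$ into a pseudo-observation $G_i(u_i)$, which is then smoothed:
$$
u^{t+1}=Tu^t,\qquad Tu=S\big(G_1(u_1),\dots,G_n(u_n)\big)^\top.\tag{3}
$$
The fixed points of $T$ are the stationary points of
$$
J(u)=\sum_i\ell_i(u_i)+\frac{N^2}{2}\sum_{i<n}(u_{i+1}-u_i)^2,\qquad \ell_i(u)=\int_0^u\{v-G_i(v)\}\,dv .
$$
Let $u^*$ be the target curve. We use the following conditions, for some $B\ge2$.

- **C1** (Monotonicity) The $G_i$ are independent, continuous and nondecreasing on $\mathbb R$, and $Z_i=\sup_u|G_i(u)|$ satisfies $\mathbb E\exp(Z_i^2/B^2)\le2$.
- **C2** (Smoothness in space) $\mathbb EG_i(u)=g(x_i,u)$, where $|g(x,u)-g(x',u')|\le B(|x-x'|^\beta+|u-u'|)$. Also $|u^*(x)-u^*(x')|\le B|x-x'|^\beta$.
- **C3** (Identifiability) $V_i(u):=\mathbb E\ell_i(u)-\mathbb E\ell_i(u_i^*)\ge(u-u_i^*)^2/B$ for all $u$.
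- **C4** (Local regularity) On $|u-u_i^*|\le1/B$, $G_i$ is twice differentiable, with $G_i'\le B$ and $|G_i''|\le B$.

Nothing restricts the number of local minima of $V_i$.

**Example 1 (spikes with any known bounded law).** Let $y_i=f(x_i)+H_i+\sigma\epsilon_i$ with $f\in\mathcal H(\beta,K)$. Suppose $\sigma$ is known and the $H_i$ are i.i.d. from a known law on $[-K,K]$, independently of the errors. Exact EM for the penalized likelihood is (3) with
$$
G_i(u)=y_i-\mathbb E[H\mid H+\sigma\epsilon=y_i-u].
$$
Here $G_i'$ is a conditional variance divided by $\sigma^2$, and $|G_i''|$ is the modulus of a conditional third cumulant divided by $\sigma^4$. This gives C1, C2 and C4 with $u^*=f$.

Up to a constant, $\ell_i$ is $-\sigma^2$ times the log-likelihood, so $V_i/\sigma^2$ is a Kullback–Leibler divergence. The Donsker–Varadhan inequality with linear test functions bounds this divergence below by $(u-f(x_i))^2/\{2(\sigma^2+K^2)\}$, which is C3.

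Spurious optima occur already in the two-point model of Dang et al. As $\sigma\to0$, $g(x,u)\to f(x)-\alpha^*\mu$ for all $u<f(x)-\mu/2$. This creates a local minimum of $V_i$ near $f(x_i)-\alpha^*\mu$.

**Example 2 (first order EM for a general loss).** Let $L(y,u)$, $u\in[a,b]$, have three bounded derivatives in $u$, and let the $y_i$ be independent. For a step size $\gamma\le1/\sup|L''|$, put $G_i(u)=\bar u-\gamma L'(y_i,\bar u)$, where $\bar u$ is the projection of $u$ on $[a,b]$.

Suppose the risk at $x$ grows at least quadratically away from an interior, $\beta$-Hölder minimizer $u^*(x)$. Suppose also that its $u$-derivative is $\beta$-Hölder in $x$, nonpositive at $a$ and nonnegative at $b$, with all bounds uniform. Then C1–C4 hold, and on $[a,b]^n$ the function $J$ is the penalized empirical loss for $\gamma L$, up to a constant.

## 3 The approach for clouds of spikes

### 3.1 The algorithm

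Let $\Lambda(t)=1/(1+e^{-t})$. For data from (1), the procedure comprises the following steps.

- **S1** Split the data into $\lfloor n/12\rfloor$ consecutive blocks of twelve, and each block into three quadruples. Let $\kappa_2^{(j)},\kappa_3^{(j)},\kappa_4^{(j)}$ be Fisher's unbiased cumulant estimates from quadruple $j$. Let $\bar\kappa_2$ and $Q(\nu)$ be the averages over blocks of $\kappa_2^{(1)}$ and of
$$
2\prod_{j=1}^3(\kappa_2^{(j)}-\nu)+(\kappa_2^{(1)}-\nu)\kappa_4^{(2)}-\kappa_3^{(1)}\kappa_3^{(2)}.
$$
Let $\hat\sigma^2$ be the smallest real root of $Q$, and $\hat\mu^2=-Q'(\hat\sigma^2)/(\bar\kappa_2-\hat\sigma^2)$. If either is not a positive number, set both to 1.
- **S2** Choose a start. The *spline start* is $f^0=Sy$, with $p^0$ a constant in $(0,1/2]$. The *centered start* is $f^0=Sy-\hat\mu/2$, with $p^0\equiv1/2$.
- **S3** Compute the memberships $w_i^t=\Lambda\big(\operatorname{logit}p_i^t+\hat\mu(y_i-f_i^t-\hat\mu/2)/\hat\sigma^2\big)$.
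- **S4** Set $p^{t+1}=Sw^t$ and $f^{t+1}=S(y-\hat\mu w^t)$, and return to S3.

### 3.2 Some observations and remarks

This is not literally *smoothEM*. That procedure deletes the suspected spikes, uses one global frequency and makes a fixed number of passes. Here the spikes are subtracted, the frequency is smoothed as in Huang and Yao (2012), and the passes are repeated. Step S1 is an averaged form of the moment equation of Lindsay (1989). The equal weights in the centered start follow Xu et al. (2018).

## 4 Theoretical remarks and guarantees

### 4.1 Results for iterated smoothing

An *$\eta$-run* is a sequence with $\|u^0\|\le B+1$ and $\|u^{t+1}-Tu^t\|\le\eta$ for all $t$. It may depend on the data in any way.

Put $\delta=B^{-3}/4$ and $R=8B^{5/2}$. A vector $u$ is *low at* $x_j$ if $u_i\le u_i^*+\delta/2$ whenever $|x_i-x_j|\le Rh$. It is *high at* $x_j$ if $u_i\ge u_i^*-\delta/2$ on the same window. Let $D(u)$ be the least $D$ such that every design point is within $D$ of a point where $u$ is low and within $D$ of one where $u$ is high. Thus $D(u)\le1$ as soon as $u$ is low somewhere and high somewhere. Otherwise $D(u)=\infty$.

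**Theorem 1 (Crossing principle).** *Assume C1–C4. There is a constant $C=C(B,\beta)$ such that, if $r\le1/C$, the following hold with probability at least $1-1/n$.*

*(a) $J$ has a unique global minimizer $\hat u$, and $\|\hat u-u^*\|\le Cr$.*

*(b) Every $\eta$-run with $\eta\le1/C$ and $D(u^0)<\infty$ satisfies*
$$
\|u^t-\hat u\|\le(1-1/B)^{t-t_0}+B\eta\qquad\text{for all }t\ge t_0=\lceil CD(u^0)/h\rceil .
$$

Three consequences are worth noting. First, a fixed continuous curve bounded by $B+1$ that meets $u^*$ at one point is both low and high there once $h$ is small. From such a start, exact EM is within $1/n$ of the global optimum after $O(h^{-1}+\log n)$ iterations. In Example 1, that optimum is the global penalized maximum likelihood estimate.

Second, a good start requires only a bound $K\ge\|u^*\|$. Take $h=h_n$ and let $u^0$ alternate between $-K$ and $K$ on intervals of length $h\log n$, enlarging $B$ if necessary. Then $D(u^0)=O(h\log n)$ for large $n$. So $O(\log n)$ iterations suffice, each costing $O(n)$ operations and evaluations of the $G_i$. Discretized criteria of this form can also be minimized by dynamic programming or graph cuts (Ishikawa, 2003). The theorem says that EM does so unaided.

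Third, applying (b) to constant sequences describes the landscape. Every stationary point of $J$ other than $\hat u$ is either nowhere low or nowhere high.

The next theorem shows that, when a spurious optimum is present, some condition on the start is needed and the order $D/h$ cannot be improved. We set $\operatorname{dist}(x,\emptyset)=\infty$.

**Theorem 2 (Finite speed of propagation).** *Assume C1. Let $I\subseteq[0,1]$ be an interval, and let $|v|\le B$ and $\omega_0>0$ satisfy $\mathbb EG_i(v)\le v-\omega_0$ for $x_i\in I$. There is $C=C(B,\omega_0)$ such that, if $r,\eta\le1/C$, then with probability at least $1-1/n$ every $\eta$-run with $u^0\le v$ on $I$ satisfies*
$$
u_i^t\le v\qquad\text{whenever }\operatorname{dist}(x_i,[0,1]\setminus I)>Cth .
$$

### 4.2 Results for clouds of spikes

Let $w_i^*=\mathbb P(z_i=1\mid y_i)$ be the memberships of an oracle that knows all parameters.

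**Theorem 3 (Global guarantees under clouds of spikes).** *Consider model (1) with $f,p^*\in\mathcal H(\beta,K)$ and $\tau\le p^*\le1-\tau$, where $\tau>0$. Run S1–S4 with $h=h_n$. For $n\ge C$, with probability at least $1-C/n$,*
$$
\|f^t-f\|+\|p^t-p^*\|+\frac1n\sum_i|w_i^t-w_i^*|\le Cr_n\tag{4}
$$
*in each of the following cases:*

*(a) from the spline start, for all $t\ge C/h$, if $\min p^*\le1/2$;*

*(b) from every start with $\|f^0\|+\|\operatorname{logit}p^0\|\le K_0$, for all $t\ge C/h$, if $p^*$ takes the value $1/2$;*

*(c) from the centered start, for all $t\ge C\log n$.*

*(d) Conversely, let $p^*\ge q>1/2$ on an interval $I$, and let $\mu/\sigma$ exceed a constant depending only on $q$. Then, with the same probability, the spline start gives $f_i^t-f(x_i)\ge\mu/2$ whenever $\operatorname{dist}(x_i,[0,1]\setminus I)>Cth$.*

*The constant $C$ depends only on $\beta,K,\tau,\mu,\sigma$ and, where relevant, on the constant $p^0$, on $K_0$ and on $q$.*

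Parts (a) and (d) show how cloud density and $\lambda$ interact. From the spline start, a cloud of tall spikes with fixed width and density above $1/2$ is removed, and this takes order $1/h=\lambda^{-1/2}$ passes. Taking $I=[0,1]$ shows that no constant larger than $1/2$ works in (a) at all signal to noise ratios. By (b), a cloud whose density rises through $1/2$ even removes the dependence on the start.

The bound (4) also covers spike identification. Given the data, the expected misclassification rate of the rule $w_i^t>1/2$ exceeds the oracle's by at most $2n^{-1}\sum_i|w_i^t-w_i^*|$.

Finally, we allow stretches with no spikes at all. Here we prove consistency, but no rate.

**Theorem 4 (Clouds on a spike-free background).** *Fix $\mu,\sigma>0$ and $f,p^*\in\mathcal H(\beta,K)$ with $0\le p^*<1$, $p^*\not\equiv0$ and $\min p^*\le1/2$. Run S1–S4 with $h=h_n$ from the spline start. For each $a>0$ there is $C_a$ such that, with probability tending to one, $\|f^t-f\|+\|p^t-p^*\|\le a$ for all $t\ge C_a/h$.*

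## 5 Discussion

Smoothing is usually added to EM to control variance. Our results show that it also changes which optimum is found, because it lets the likelihood compare competing solutions at neighboring locations.

The proofs need a smoother with nonnegative weights, so they do not cover cubic smoothing splines or rates for $\beta>1$. They also need the iteration to reduce to one scalar curve, which is why $\hat\mu$ and $\hat\sigma$ are held fixed. The bandwidth is deterministic, and we have not tried to make the constants small.

## Supplementary Material: proofs and technical details

Constants $C,c>0$ may change from line to line, and $r$ and $\eta$ are taken small enough.

### A.1 Preliminaries

Extend all quantities indexed by $1,\dots,n$ to $\mathbb Z$ by reflection, so that $v_{1-l}=v_l=v_{l+2n}$. Then $|x_l-x_i|\le|l-i|/n$. The normal equations of (2) become $u-N^2\Delta u=v$ on $\mathbb Z$, where $\Delta u_l=u_{l+1}-2u_l+u_{l-1}$.

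On bounded sequences, the inverse of $1-N^2\Delta$ is convolution with
$$
k_l=\frac{1-\vartheta}{1+\vartheta}\,\vartheta^{|l|},\qquad\text{where }\vartheta\in(0,1)\text{ solves }\vartheta=N^2(1-\vartheta)^2 .
$$
For $1\le N\le n$ we have $1/(2N)\le1-\vartheta\le1/N$, and direct summation gives
$$
\sum_l k_l=1,\qquad\sum_l l^2k_l=2N^2,\qquad|k_{l+1}-k_l|\le\frac{2k_l}{N},\qquad0\le S_{il}=S_{li}\le\frac CN.\tag{5}
$$
In particular $\sum_lk_l|l/n|^\beta\le Ch^\beta$, so smoothing changes a Hölder function by $O(h^\beta)$.

Suppose each $X_l$, $l\in\mathbb Z$, is a function of $G_l$ with $|X_l|\le Z_l+B$. Group the terms belonging to the same observation and apply the sub-Gaussian Hoeffding inequality (Vershynin, 2018, Theorem 2.6.2). Since $\sum_lS_{il}^2\le C/N$, for each $i$,
$$
|(k*X)_i-\mathbb E(k*X)_i|\le C\sqrt{(\log n)/N}\tag{6}
$$
except with probability $n^{-6}$. We use bounds of this kind for $O(n^3)$ deterministic choices, and work on the event that all of them hold. As $\mathbb EZ_l\le B$, on this event
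$$
\|Tu\|\le\|SZ\|\le B+1/2\qquad\text{for all }u.\tag{7}
$$

### A.2 Proof of Theorem 1

We first prove the propagation step, in a form that is local in space.

**Proposition 1.** *Assume C1 and C2, and assume C3 and C4 for the design points in an interval $I$. For $r,\eta\le1/C$, on the event above, every $\eta$-run with $u^0$ low at some $x_j\in I$ satisfies $u_l^t\le u_l^*+\delta$ for all $x_l\in I$ and $t\ge C|x_l-x_j|/h$. The mirror statement holds if $u^0$ is high at $x_j$.*

*Proof.* The mirror statement follows on replacing $G_i(u)$ by $-G_i(-u)$. For the first, we build a barrier centered at each $x_j\in I$ and slide it along $I$.

*The potential.* Put $W(e)=V_j(u_j^*+e)$, so that $W'(e)=u_j^*+e-g(x_j,u_j^*+e)$. By C3 and C4,
$$
g(x_j,u_j^*)=u_j^*,\qquad\partial_ug(x_j,u_j^*)\le1-2/B.\tag{8}
$$
In particular $|u_j^*|\le B$. Condition C4 then gives $W'(e)\ge e/B$ on $[0,B^{-2}]$. Monotonicity of $g$ gives $W(e)\le e^2/2$ for all $e$. With $\omega=\delta/(2B)$ we obtain
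$$
W(e)-W(\delta)\ge2\omega(e-\delta)\qquad\text{for all }e\ge\delta.\tag{9}
$$
For $e\le B^{-2}$ this follows by integrating $W'$. For larger $e$ it follows from C3, since $e^2/B-\delta^2/2\ge e^2/(2B)$.

*The barrier.* Let $\psi_j$ solve
$$
\psi''=\psi-g(x_j,\psi)-\omega,\qquad\psi(0)=u_j^*+\delta,\qquad\psi'(0)=0 .
$$
The right side is Lipschitz, so $\psi_j$ is even and defined on $\mathbb R$. The function $\phi=\psi_j-u_j^*$ has $\phi''(0)\ge\omega$. Multiplying the equation by $\phi'$, integrating and using (9), we find, as long as $\phi\ge\delta$,
$$
\tfrac12\phi'^2=W(\phi)-W(\delta)-\omega(\phi-\delta)\ge\omega(\phi-\delta).
$$
So $\phi'$ never returns to zero on $(0,\infty)$, and $\phi(s)\ge\delta+\omega s^2/2$. Since $\omega R^2/2=4B$, we have $\psi_j\ge B+1$ outside $(-R,R)$.

On $[-R-2,R+2]$, Gronwall's inequality shows that $\psi_j$ and $\psi_j''$ are $C$-Lipschitz and that $|\psi_j-\psi_{j'}|\le C|x_j-x_{j'}|^\beta$. Define, without reflection,
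$$
b_i^j=\min\{B+1,\ \psi_j((i-j)/N)\},\qquad i\in\mathbb Z .
$$
If $b_i^j<B+1$, then $N^2\Delta b_i^j\le\psi_j''((i-j)/N)+C/N$, because truncation can only lower the two neighbors. If $b_i^j=B+1$, then $\Delta b_i^j\le0$, while $g\le B$. In both cases
$$
b^j_i-N^2\Delta b^j_i\ge g(x_j,b^j_i)+\omega-C/N .
$$
Convolving with $k\ge0$ gives
$$
k*g(x_j,b^j)\le b^j-\omega+C/N.\tag{10}
$$

*Sliding.* Suppose $u\le b^j$ on $\mathbb Z$, and let $|i-j|\le(R+1)N$. We use monotonicity, then (6) and C2, then (10):
$$
(Tu)_i\le\sum_lk_{i-l}G_l(b_l^j)\le\sum_lk_{i-l}\,g(x_j,b_l^j)+Cr\le b_i^j-\omega+Cr .
$$
Here (6) is applied only to the deterministic barriers, so $u$ may depend on the data.

If $x_{j'}\in I$ and $|j'-j|\le cN$, then $\sup_i|b_i^{j'}-b_i^j|\le C(c+h^\beta)\le\omega/2$ for a small $c\le1$. Hence $(Tu)_i+\eta\le b_i^{j'}$ for $|i-j|\le(R+1)N$. For all other $i$ we have $b_i^{j'}=B+1$, and the same inequality follows from (7). Thus $u^t\le b^j$ implies $u^{t+1}\le b^{j'}$.

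If $u^0$ is low at $x_j$ and $B(Rh)^\beta\le\delta/2$, then $u^0\le b^j$. By induction, $u^t\le b^l$ for all $x_l\in I$ with $|l-j|\le t\lfloor cN\rfloor$. Finally, $b_l^l=u_l^*+\delta$. ∎

**Local contraction.** By (6) and (8), the vector $(G_i'(u_i^*))_i$ is at most $1-2/B+Cr$ after smoothing. On the ball $\|u-u^*\|\le B^{-2}/2$, C4 gives $0\le G_i'(u_i)\le G_i'(u_i^*)+1/(2B)$. So $T$ is $(1-1/B)$-Lipschitz on this ball.

Also $\|Tu^*-u^*\|\le Cr$, by (6), (8) and C2. Therefore $T$ maps the ball into itself and has a unique fixed point $\hat u$ there, with $\|\hat u-u^*\|\le Cr$.

By Proposition 1, $\|u^t-u^*\|\le\delta$ for all $t\ge t_0$. For these $t$ we have $\|u^{t+1}-\hat u\|\le(1-1/B)\|u^t-\hat u\|+\eta$. This proves (b) for this $\hat u$.

**Global optimality.** Since $\ell_i(u)\ge u^2/2-Z_i|u|$, the function $J$ has a global minimizer $\tilde u$, which is a fixed point of $T$. By (5) and (7) it lies in
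$$
\mathcal U=\{u:\ \|u\|\le B+1,\ |u_{i+1}-u_i|\le C/N\text{ for all }i\}.
$$
Cut the indices into consecutive blocks with lengths between $rN$ and $3rN$, and take a grid of mesh $r$ in $[-B-1,B+1]$. By Hoeffding's inequality, all block averages of $\ell_i(v)-\mathbb E\ell_i(v)$ at grid values $v$ are $O(\sqrt r)$.

Each $u\in\mathcal U$ is within $Cr$ of a vector that takes one grid value on each block. Moreover, $\ell_i-\mathbb E\ell_i$ is $(Z_i+B)$-Lipschitz, and $\sum_iZ_i=\sum_i(SZ)_i\le(B+1)n$. Hence
$$
\sup_{u\in\mathcal U}\Big|\frac1n\sum_i(\ell_i-\mathbb E\ell_i)(u_i)\Big|\le C\sqrt r .
$$
By (5), $Su^*$ lies in $\mathcal U$, is within $Ch^\beta$ of $u^*$, and has increments at most $Ch^\beta/N$. So $J(\tilde u)\le J(Su^*)$ and C3 give
$$
\frac1n\sum_i(\tilde u_i-u_i^*)^2\le C\sqrt r.\tag{11}
$$

Suppose every window $|i-j|\le RN$ contained a point with $|\tilde u_i-u_i^*|>\delta/2$. Since $\tilde u\in\mathcal U$, each window would contain $cN$ points with $|\tilde u_i-u_i^*|\ge\delta/4$. There are at least $cn/N$ disjoint windows, which contradicts (11) for small $r$.

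So $\tilde u$ is both low and high at some point. Applying (b) to the constant run $u^t=\tilde u$ gives $\tilde u=\hat u$. ∎

### A.3 Proof of Theorem 2

Let $I_t=\{l:\operatorname{dist}(x_l,[0,1]\setminus I)>C_0th\}$, and suppose $u^t\le v$ on $I_t$. Put $X_l=G_l(v)$ for $l\in I_t$ and $X_l=Z_l$ otherwise. Then $Tu^t\le k*X$.

If $i\in I_{t+1}$ and $l\notin I_t$, then $|i-l|>C_0N$. By (5) and Chebyshev's inequality, such $l$ have total weight at most $2/C_0^2$. So $\mathbb E(k*X)_i\le v-\omega_0/2$ for large $C_0$, and (6) gives $u_i^{t+1}\le v$.

The sets $I_t$ take at most $n+1$ values, so one event serves all $t$. ∎

### A.4 Two lemmas for the spike model

**Lemma 1.** *In model (1), let $f,p^*\in\mathcal H(\beta,K)$ and $\int p^*(1-p^*)\ge c$. Then $|\hat\mu-\mu|+|\hat\sigma-\sigma|\le Cr_n$ with probability at least $1-C/n$.*

*Proof.* At frequency $q$, put $v=\mu^2q(1-q)$. The cumulants of an observation satisfy
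$$
\kappa_2=\sigma^2+v,\qquad\kappa_3^2=v^2(\mu^2-4v),\qquad\kappa_4=v(\mu^2-6v).
$$
For an i.i.d. block, the expression in S1 at $\nu=\sigma^2-t$ therefore has mean $2t^3+6vt^2+v\mu^2t$.

The statistics in S1 are shift-invariant polynomials. So the variation of $f$ and $p^*$ within a block changes their means by $O(n^{-\beta})$. They have bounded moments of every order, and $\sqrt n\,r_n\ge n^{1/6}$. Rosenthal's and Markov's inequalities then give, with probability at least $1-C/n$,
$$
Q(\sigma^2-t)=2t^3+6\bar vt^2+\bar v\mu^2t+P(t),\qquad\bar\kappa_2=\sigma^2+\bar v+O(r_n).
$$
Here $\bar v\ge c$ is the average of $v$ over blocks, and $P$ is a quadratic with coefficients $O(r_n)$.

This cubic is positive for $t\ge Cr_n$ and negative at $t=-Cr_n$. Its largest root in $t$ is therefore $O(r_n)$, and its derivative there is $\bar v\mu^2+O(r_n)$. Both claims follow. ∎

Now put $m=\mu^2/\sigma^2$ and
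$$
\zeta(s)=\operatorname{logit}s+m(s-\tfrac12),\qquad F(t)=\mathbb E\Lambda(t+\sqrt m\,\epsilon)-\tfrac12 .
$$
The function $F$ is odd. Its derivative is a convolution of even log-concave densities and is analytic, so it decreases strictly on $[0,\infty)$.

For a true frequency $q$ and a working frequency $s\in(0,1)$, the population update will be
$$
g_q(s)=\tfrac12+qF\big(\zeta(s)+m(1-q)\big)+(1-q)F\big(\zeta(s)-mq\big).\tag{12}
$$
We extend it by 0 for $s\le0$ and by 1 for $s\ge1$. It satisfies $g_{1-q}(1-s)=1-g_q(s)$. Let $V_q(s)=\int_q^s\{v-g_q(v)\}\,dv$.

**Lemma 2.** *Let $m>0$.*

*(i) If $q\in[0,1/2]$, $s\in(0,1/2]$, $s\ne q$ and $(q,s)\ne(0,1/2)$, then $g_q(s)$ lies strictly between $q$ and $s$.*

*(ii) If $0<q<1$, then $g_q(q)=q$, $g_q'(q)<1$, and $V_q(s)>0$ for all $s\in[0,1]\setminus\{q\}$.*

*Proof.* Define $\pi$ by $\operatorname{logit}\pi=\operatorname{logit}s+m(s-q)$. Let $z\sim\mathrm{Bernoulli}(\pi)$, and let $w$ be its posterior mean given $\sqrt m\,z+\epsilon$. Write its mean squared error as $\mathbb Ew(1-w)=\rho(\pi)\pi(1-\pi)$. The posterior mean is strictly better than the best linear predictor, so
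$$
0<\rho(\pi)<\frac1{1+m\pi(1-\pi)}.\tag{13}
$$
Since $\mathbb Ew(1-w)=\mathbb Ez(1-w)=\mathbb E(1-z)w$, we have
$$
\mathbb E[w\mid z=1]=1-\rho(\pi)(1-\pi),\qquad\mathbb E[w\mid z=0]=\rho(\pi)\pi .
$$
Formula (12) averages these two quantities with weights $q$ and $1-q$. Hence
$$
g_q(s)=q+\rho(\pi)(\pi-q).\tag{14}
$$
This gives $g_q(q)=q$ and $g_q'(q)=\rho(q)\{1+mq(1-q)\}<1$. It also shows that $g_q(s)$ is on the same side of $q$ as $s$. To prove (i), we show in three cases that it does not reach $s$.

*Case 1: $q<s$ and $\pi\le1/2$.* The mean value theorem gives $\pi-s\le m(s-q)\pi(1-\pi)$. Then (13) and (14) give $g_q(s)<s$.

*Case 2: $q<s$ and $\pi>1/2$.* Put $e=-\zeta(s)\ge(4+m)(1/2-s)$ and $t=mq+e$. Then $0<t<m/2$, because $\operatorname{logit}\pi=m/2-t$. By (13),
$$
F(m/2)=\frac{1-\rho(1/2)}2>\frac m{2(4+m)} .
$$
Since $F(x)/x$ is strictly decreasing on $(0,\infty)$,
$$
g_q(s)-\tfrac12=qF(m-t)-(1-q)F(t)\le-e\frac{F(t)}t\le-e\frac{F(m/2)}{m/2}\le s-\tfrac12 .
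$$
The first inequality is strict if $q>0$, and the second if $e>0$.

*Case 3: $s<q$.* By (14) we must show
$$
\frac1{\rho(\pi)}>1+\frac{s-\pi}{q-s}=1+m\,\frac{s-\pi}{\operatorname{logit}s-\operatorname{logit}\pi}.
$$
Hold $\pi$ fixed and increase $q$ to $1/2$. Then $s$ increases and stays below $q$. The right side increases, because $\Lambda$ is convex on the negative axis. So we may take $q=1/2$.

Put $\gamma=m/4$ and $\tanh a=1-2\pi$. Then $1-2s=U(\gamma,a)$, where $U$ is defined by
$$
a=\operatorname{artanh}U+\gamma U .
$$
The claim becomes $\rho(\pi)\tanh a<U$.

Let $X_t=a+t(1-2z)+\mathsf W_t$, with $\mathsf W$ an independent Brownian motion. The posterior mean of $1-2z$ given the path up to time $t$ is $\tanh X_t$. By the innovation theorem, $dX_t=\tanh X_t\,dt+d\mathsf W'_t$ for a Brownian motion $\mathsf W'$. Moreover $\mathbb E\operatorname{sech}^2X_\gamma=\rho(\pi)\operatorname{sech}^2a$.

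The function
$$
M(\gamma,a)=\frac{U(\gamma,a)}{\sinh a\cosh a}
$$
is smooth, positive and even in $a$, with $M(0,a)=\operatorname{sech}^2a$. The claim is now $\mathbb EM(0,X_\gamma)<M(\gamma,a)$. Apply Itô's formula to $M(\gamma-t,X_t)$, with localization and Fatou's lemma. It then suffices to prove
$$
\mathcal D:=M_\gamma-\tfrac12M_{aa}-\tanh a\,M_a>0\qquad\text{for all }\gamma,a>0 .
$$

Put $d=1+\gamma(1-U^2)$, $\theta=\tanh(\gamma U)$ and $\chi=\theta/(\gamma U)\in(0,1)$. Then
$$
U_a=\frac{1-U^2}d,\qquad U_\gamma=-UU_a,\qquad U_{aa}=-\frac{2U(1-U^2)}{d^3},\qquad\tanh a=\frac{U+\theta}{1+U\theta}.
$$
Substitution gives
$$
\begin{aligned}
\sinh a\cosh a\;\mathcal D&=U_\gamma-\tfrac12U_{aa}+U_a\coth a-\frac U{\sinh^2a}\\
&=\frac{U(1-U^2)}{(U+\theta)^2}\left[\frac{(1-U^2)(1+\chi\gamma)}d+\frac{U^2(1+\chi\gamma)^2}{d^3}-(1-\theta^2)\right].
\end{aligned}
$$
Since $1+\chi\gamma\ge\chi(1+\gamma)$ and $1+\gamma\ge d$, the first two terms in brackets sum to at least
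$$
\chi^2\,\frac{(1-U^2)(1+\gamma)+U^2}d=\chi^2 .
$$
Finally $\chi^2>1-\theta^2$, because $\sinh(\gamma U)>\gamma U$. This proves (i).

*Positivity of $V_q$.* By symmetry, assume $q\le1/2$. By (i), $V_q>0$ on $[0,1/2]\setminus\{q\}$. For $s\in(1/2,1)$, put
$$
\Gamma(s)=\int_{1-s}^s\{v-g_q(v)\}\zeta'(v)\,dv,\qquad\Phi(x)=\int_{x-\zeta(s)}^{x+\zeta(s)}F(t)\,dt .
$$
As $\zeta'$ is symmetric about $1/2$, the substitution $t=\zeta(v)$ in (12) gives
$$
\Gamma(s)=(1-q)\Phi(mq)-q\,\Phi(m(1-q)).
$$
The function $\Phi$ is odd, and $\Phi''(x)=F'(x+\zeta(s))-F'(x-\zeta(s))<0$ for $x>0$. So $\Phi(x)/x$ is strictly decreasing on $(0,\infty)$. Hence $\Gamma(s)\ge0$, strictly if $q<1/2$.

Since $\zeta'$ increases on $[1/2,1)$, integration by parts gives
$$
V_q(s)-V_q(1-s)=\int_{1/2}^s\frac{\Gamma'(v)}{\zeta'(v)}\,dv\ge\frac{\Gamma(s)}{\zeta'(s)} .
$$
If $1-s\ne q$, then $V_q(1-s)>0$. If $1-s=q$, then $\Gamma(s)>0$. Either way $V_q(s)>0$. By continuity, $V_q(1)\ge V_q(0)>0$. ∎

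### A.5 Proof of Theorem 3

**Reduction to one curve.** Put $\xi_i=y_i-f(x_i)-\mu p_i^*$ and
$$
G_i(s)=\Lambda\big(\zeta(s)+\mu\xi_i/\sigma^2\big),
$$
extended by 0 and 1 outside $(0,1)$. Then $\mathbb EG_i=g_{p_i^*}$ and $G_i(p_i^*)=w_i^*$.

We check C1–C4 with $u^*=p^*$. Conditions C1 and C4 are immediate. For C2, (12) is Lipschitz in $q$. Also $\Lambda'(t)\le e^{-|t|}$ gives $g_q'(s)\le Cs(1-s)\zeta'(s)\le C$.

For C3, Lemma 2(ii) shows that $V_q(s)/(s-q)^2$ extends to a positive continuous function on the compact set $[\tau,1-\tau]\times[0,1]$. Outside $[0,1]$, $V_q$ equals its value at the nearer endpoint plus half the squared distance to that endpoint.

By Lemma 1 and (6), we may assume
$$
|\hat\mu-\mu|+|\hat\sigma-\sigma|+\|Sy-f-\mu p^*\|\le Cr,\qquad\|S|\xi|\|\le C.\tag{15}
$$
Let $\hat\zeta$ be $\zeta$ with $\hat m=\hat\mu^2/\hat\sigma^2$ in place of $m$. Put $u^t=p^t$ for $t\ge1$, and define $u^0\in(0,1)^n$ by
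$$
\hat\zeta(u_i^0)=\operatorname{logit}p_i^0+\hat\mu\{(Sy)_i-f_i^0-\hat\mu/2\}/\hat\sigma^2.\tag{16}
$$
Since $f^t=Sy-\hat\mu p^t$ for $t\ge1$, step S3 reads
$$
w_i^t=\Lambda\big(\hat\zeta(u_i^t)+\hat\mu\{y_i-(Sy)_i\}/\hat\sigma^2\big)\qquad\text{for all }t\ge0 .
$$
By (15), $|w_i^t-G_i(u_i^t)|\le Cr(1+|\xi_i|)$. Hence $(u^t)$ is a $Cr$-run. The same estimates show that (4) follows once $\|u^t-p^*\|\le Cr$.

**The first iterations.** Fix $s\in(0,1)$, and let $v_i^t$ be the $t$-th iterate of $g_{p_i^*}$ started at $s$. For fixed $t$, $v^t$ is $\beta$-Hölder in $x_i$. If $u^t\le v^t+C_tr$, then monotonicity, (6) and C2 give $u^{t+1}\le v^{t+1}+C_{t+1}r$. The same holds from below. So, for any fixed number of steps,
$$
u^0\le s\ \Rightarrow\ u^t\le v^t+C_tr,\qquad u^0\ge s\ \Rightarrow\ u^t\ge v^t-C_tr.\tag{17}
$$
By Lemma 2(i), for $s\le1/2$ the iterates of $g_q$ converge monotonically to $q$ for each $q\in[\tau,1/2]$. By Dini's theorem the convergence is uniform in $q$. The mirror statement holds for $s\ge1/2$ and $q\in[1/2,1-\tau]$.

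**(a)** By (16), $s_-\le u^0\le s_+$ for constants $0<s_-<s_+<1/2$. Choose $x_0$ with $p^*(x_0)\le1/2$. After a bounded number $t_1$ of steps, both scalar orbits at $x_0$ are within $\delta/4$ of $p^*(x_0)$. By (17) and Hölder continuity, $u^{t_1}$ is both low and high at the design point nearest $x_0$. Apply Theorem 1 from time $t_1$, noting that $\log n=O(1/h)$.

**(b)** By (15) and (16), $s_-\le u^0\le1-s_-$ for a constant $s_->0$. At a point where $p^*=1/2$, the orbits from both endpoints converge to $1/2$. Conclude as in (a).

**(c)** Here $u^0\equiv1/2$, and the orbit from $1/2$ converges to $q$ uniformly on $[\tau,1-\tau]$. So $D(u^{t_1})=0$ for a bounded $t_1$, and Theorem 1 needs only $C\log n$ further steps.

**(d)** Put $v=(q-1/2)/2$. For $q'\ge q$, both arguments of $F$ in $g_{q'}(v)$ are at most $-mv$. So $g_{q'}(v)\le\mathbb E\Lambda(-mv+\sqrt m\,\epsilon)\le v/2$ for large $m$. Also (16) gives $u^0\le v$ once $\hat mv+\operatorname{logit}v\ge0$.

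Theorem 2 now gives $u_i^t\le v$ on the stated set. There, $f_i^t-f(x_i)\ge\mu(q-v)-Cr\ge\mu/2$. ∎

### A.6 Proof of Theorem 4

Conditions C1 and C2 and the statements (15)–(17) did not use a pointwise lower bound on $p^*$, and again $s_-\le u^0\le s_+<1/2$. It suffices to show, for each small $a$, that $\|u^t-p^*\|\le a$ for all $t\ge C_a/h$.

*Upper bound.* The orbit of $g_q$ from $s_+$ converges to $q$ uniformly on $[0,1/2]$, by Lemma 2(i) and Dini's theorem. For $q>1/2$ it stays below $q$. So (17) gives $u^{t_1}\le p^*+a$ for a bounded $t_1$.

For small $a$, we have $g_q(q+a)\le q+a-c$ for all $q\in[0,\max p^*]$. This follows by compactness, from Lemma 2(i) for $q\le1/4$ and from $g_q'(q)<1$ otherwise. By (6), $T(p^*+a)+Cr\le p^*+a$ for large $n$. So $u^t\le p^*+a$ for all $t\ge t_1$.

*Lower bound.* There is nothing to prove where $p^*\le a$. On $\{p^*\ge a\}$, conditions C3 and C4 hold for some $B$, which we take large enough that $\delta\le a$.

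Each connected component $I$ of this set contains a point with $a\le p^*\le1/2$. If $I$ contains design points, one of them is within $1/n$ of that point. As in part (a), $u^t$ is high at that design point after a bounded number of steps, uniformly over components. Proposition 1 then gives $u^t\ge p^*-a$ on $I$ for all $t\ge C_a/h$. ∎
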